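\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\toD}{\longrightarrow_{\cal D}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Poisson limits for empirical point processes\\ by counting on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magnify an independent and identically distributed sample in $\R^d$
around finitely many distinct points. Suppose that its distribution
function is continuous and varies regularly at each point from each
orthant, with rates that are distribution functions of measures. A
theorem of Dabrowski, Ivanoff and Kulik states that the magnified samples
converge jointly to independent Poisson processes, in finite dimensional
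distribution and in the Skorokhod topology. We give a short elementary
proof. The counts in the cells of a grid are multinomial, and a counting
function whose points share no coordinate is determined, locally and up to
a small time change, by its values on a fine grid. The argument uses no
martingales, Laplace functionals or tightness, and the limiting mean
measures may be singular.
\end{abstract}

\noindent{\bf Keywords:} point processes; local empirical processes;
regular variation; multiparameter Skorokhod topology; multivariate
extremes

\noindent{\bf Running title:} Poisson limits on grids

\section{Introduction}

A large sample, viewed through a window that holds only a few
observations, looks like a Poisson process. This fact is basic to extreme
value theory and to nearest-neighbour methods. In both subjects one may
need several windows at once, together with a limit theorem for the whole
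counting function in each.

For i.i.d.\ vectors $Y_1,\ldots,Y_n$ in $\R^d$, the scaled empirical point
process at $u$ is
$$
N^{(n)}=\sum_{i=1}^n\delta_{a_n^{-1}(Y_i-u)},
$$
where the scale $a_n$ may depend on the orthant containing $Y_i-u$.
Dabrowski, Ivanoff and Kulik (2006), cited below as DIK, consider these
processes at distinct points $u_1,\ldots,u_m$ for a continuous
distribution that is regularly varying orthant by orthant. Their main
result (Theorem 3.4, with univariate version Theorem 3.3) gives independent
Poisson limits whose mean measures are the regular variation rates. They
compute *-compensators for a specially chosen filtration, establish their
convergence in $L_2$, and appeal to the set-indexed martingale theory of
Ivanoff and Merzbach (2000).

Other routes are available. The shortest one known to us through standard
results applies Proposition 3.21 of Resnick (1987) on a disjoint union of
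orthants. It rests on the continuity theorem for Laplace functionals of
random measures, and yields convergence in the vague topology. To reach the
Skorokhod topology one must still match the atoms of vaguely convergent
measures, build a time change, and apply the continuous mapping theorem.
Alternatively, one may use the principle that finite dimensional
convergence suffices for point processes with a limit free of ties, which
goes back at least to Straf (1972) and Jagers (1974). It is commonly
derived through tightness; for one parameter see Jacod and Shiryaev (2003,
Theorem VI.3.37) and Ferger and Vogel (2015, Proposition 4.3). The work
closest to ours is Billingsley (1999, Theorem 12.6), which avoids tightness
for count paths on $[0,1]$ by passing through weak convergence in
$\R^\infty$.

Our purpose is to prove the theorem of DIK directly from the multinomial
formula and the portmanteau theorem. The point is that counts are integers.
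We may therefore ask two counting functions to agree {\it exactly} on a
finite grid. This condition involves only a discrete random vector, and for
a fine grid one piecewise linear time change then makes the two functions
identical on a large cube. Compared with the route through Laplace
functionals, the time change is retained and the convergence theory of
random measures disappears. Neither the multinomial limit nor the
sufficiency of finite dimensional distributions is claimed as new. Theorem
\ref{criterion} is a multiparameter counterpart of Billingsley's result,
and its proof uses the classical device of filling an open set from within
by sets whose probabilities converge (Billingsley, 1999, Theorem 2.2). Our
contribution is the resulting short and complete proof.

The argument gives two things at no extra cost. One time change serves all
points and all orthants, so the convergence is stronger than convergence in
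the product of the Skorokhod topologies. Also, the mean measures need not
be absolutely continuous. That condition is absent from Theorem 3.4 of DIK,
but is required by their martingale criterion (their Theorem 2.1).

Section \ref{sec.tools} fixes notation and contains the three steps of the
proof. Section \ref{sec.limits} inserts the norming constants, first on the
line and then in $\R^d$. Section \ref{sec.applic} gives two brief
illustrations.

\section{Notation and tools: Point processes and grid counts}
\label{sec.tools}

Let $T=[0,\infty)^d$. Inequalities and products of vectors are taken
coordinatewise, and $(0,t]=\prod_{c=1}^d(0,t_c]$, which is empty if some
$t_c=0$. Consider a family of points in $(0,\infty)^d$, repetitions
allowed, with finitely many in each bounded set and each carrying a label
from $\{1,\ldots,k\}$. Its {\it counting function} $x:T\to\R^k$ is given by
$$
x_t(j)=\mbox{the number of points in $(0,t]$ with label $j$}.
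$$
We call $x$ {\it separated} if, for each $c$, the $c$th coordinates of its
points are all different and none is an integer.

A {\it time change} is a map
$\lambda(t)=(\lambda_1(t_1),\ldots,\lambda_d(t_d))$, where each $\lambda_c$
is an increasing homeomorphism of $[0,\infty)$. In the Skorokhod space
$D=D(T,\R^k)$, a sequence $y_n$ converges to $x$ if there are time changes
$\lambda^{(n)}$ tending uniformly to the identity such that
$y_n\circ\lambda^{(n)}\to x$ uniformly on bounded sets. The Borel
$\sigma$-field of $D$ is generated by the evaluations, so the processes
below are random elements of $D$. See Straf (1972) and Ivanoff (1980) for
this space. As in DIK, $\toD$ means convergence of all finite dimensional
distributions together with convergence in distribution in $D$. By the
portmanteau theorem, the latter holds for $N^{(n)}$ and $N$ if
$\liminf_n\PP(N^{(n)}\in G)\ge\PP(N\in G)$ for every open $G$.

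For a positive integer $K$, say that $y$ is {\it $K$-close} to $x$ if
$y\circ\lambda=x$ on $[0,K]^d$ for a time change that moves no coordinate
by more than $1/K$. If $y_K$ is $K$-close to $x$ for each $K$, then
$y_K\to x$. Consequently, an open set containing $x$ contains, for some
$K$, all functions $K$-close to $x$. This is all we need from the topology.

The grids
$$
S_\ell=\{0,\,2^{-\ell},\,2\cdot2^{-\ell},\ldots,\ell\}^d,\qquad
\ell=1,2,\ldots,
$$
are increasing. The {\it cells} of $S_\ell$ are the products of $d$ {\it
grid intervals} $((i-1)2^{-\ell},i2^{-\ell}]$, $1\le i\le\ell2^\ell$.

\begin{lem}\label{grid}
Let $x$ be a separated counting function and $K$ a positive integer. For
all large $\ell$, every counting function $y$ that agrees with $x$ on
$S_\ell$ is $K$-close to $x$.
\end{lem}

\noindent{\bf Proof:} Let $p_1,\ldots,p_r$ be the points of $x$ in
$(0,K]^d$. Take $\ell\ge K$ so large that, for each $c$, the distinct
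numbers $p_{1c},\ldots,p_{rc},K$ lie in different grid intervals. By
inclusion--exclusion, $x$ and $y$ have equally many points of each label in
each cell. Hence $y$ has exactly $r$ points $q_1,\ldots,q_r$ in $(0,K]^d$,
where $q_i$ has the cell and the label of $p_i$. For each $c$, the lists
$$
0,p_{1c},\ldots,p_{rc},K\qquad\mbox{and}\qquad 0,q_{1c},\ldots,q_{rc},K
$$
therefore consist of distinct numbers in the same relative order. Let
$\lambda_c$ carry the first list to the second, be linear in between, and
be the identity on $[K,\infty)$. It moves no number by more than
$2^{-\ell}\le1/K$. The time change $\lambda$ maps $[0,K]^d$ onto itself,
and $q_i=\lambda(p_i)\le\lambda(t)$ if and only if $p_i\le t$. Thus
$y\circ\lambda=x$ on $[0,K]^d$. \eop

\begin{thm}\label{criterion}
Let $N^{(n)}$ and $N$ be random counting functions, with $N$ almost surely
separated. If the finite dimensional distributions of $N^{(n)}$ converge to
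those of $N$, then $N^{(n)}\toD N$.
\end{thm}

\noindent{\bf Proof:} Fix an open set $G$. Let $H_\ell$ consist of the
counting functions $x$ such that every counting function agreeing with $x$
on $S_\ell$ lies in $G$. Then $H_\ell\subseteq H_{\ell+1}\subseteq G$, and
by Lemma \ref{grid} every separated $x\in G$ belongs to some $H_\ell$.
Membership in $H_\ell$ depends only on the values on $S_\ell$. These form
an integer vector, whose point probabilities converge by hypothesis. By
Fatou's lemma for series,
$$
\liminf_n\PP(N^{(n)}\in G)\ \ge\ \liminf_n\PP(N^{(n)}\in H_\ell)\ \ge\
\PP(N\in H_\ell).
$$
As $\ell\to\infty$ the right side increases to $\PP(N\in G)$. \eop

It remains to apply this to a sample. Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ in
$\R^d$. A {\it corner} is a pair $(u,\sigma)$, where $u\in\R^d$ and the
sign vector $\sigma\in\{-1,1\}^d$ selects an orthant at $u$.

\begin{thm}\label{corners}
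Let $(u_j,\sigma_j)$, $j=1,\ldots,k$, be distinct corners, let
$a_{j,n}>0$ tend to $0$, and put
$$
N^{(n)}_t(j)=\sum_{i=1}^n\I\{\sigma_j(Y_i-u_j)\in(0,a_{j,n}t]\},
\qquad t\in T.
$$
Suppose that for each $j$ and all $t\in T$,
\begin{equation}\label{means}
n\PP\big(\sigma_j(Y-u_j)\in(0,a_{j,n}t]\big)\to\Lambda_j((0,t])<\infty,
\end{equation}
where $\Lambda_j$ is a measure on $(0,\infty)^d$ satisfying
$\Lambda_j((0,st])=s^{\alpha_j}\Lambda_j((0,t])$ for some $\alpha_j$ and
all $s>0$. Then
$$
\langle N^{(n)}(1),\ldots,N^{(n)}(k)\rangle\toD
\langle N(1),\ldots,N(k)\rangle,
$$
where the $N(j)$ are independent Poisson processes with mean measures
$\Lambda_j$.
\end{thm}

\noindent{\bf Proof:} Both vectors are counting functions, the label being
$j$. We check the two hypotheses of Theorem \ref{criterion}.

{\it Finite dimensional distributions.} Given finitely many $t\in T$, cut a
cube $(0,K]^d$ containing the sets $(0,t]$ into half-open boxes $B$, along
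the coordinates of these $t$. The values of the processes at these $t$ are
sums of box counts, so it suffices to treat the box counts. For each pair
$b=(B,j)$ consider the event $\{\sigma_j(Y-u_j)\in a_{j,n}B\}$, with
probability $\pi_{b,n}$. By (\ref{means}) and inclusion--exclusion,
$n\pi_{b,n}\to\mu_b:=\Lambda_j(B)$. For large $n$ these events are mutually
exclusive: the boxes are disjoint, the open orthants at one point are
disjoint, and windows shrinking to different points are eventually
disjoint. The counts are then multinomial. They take the values $(z_b)$,
with total $z$, with probability
$$
n(n-1)\cdots(n-z+1)\Big(1-\sum_b\pi_{b,n}\Big)^{n-z}
\prod_b\frac{\pi_{b,n}^{z_b}}{z_b!}
\ \longrightarrow\ \prod_be^{-\mu_b}\frac{\mu_b^{z_b}}{z_b!}.
$$
This limit is the law of the box counts of $\langle
N(1),\ldots,N(k)\rangle$.

{\it The limit is separated.} For $t\in(0,\infty)^d$ and $0<s<1$, the face
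$\{v\in(0,t]:v_c=t_c\}$ lies in $(0,t]\setminus(0,st]$, which has
$\Lambda_j$-measure $(1-s^{\alpha_j})\Lambda_j((0,t])$. Letting
$s\uparrow1$ shows that the face is null. So $\Lambda_j$ charges no
hyperplane $\{v_c=a\}$. Given their numbers, the points of
$N(1),\ldots,N(k)$ in $(0,K]^d$ are independent, with the normalized
restrictions of the $\Lambda_j$ as laws. These laws have atomless
marginals, so almost surely no two of the points share a coordinate and no
coordinate is an integer. Now let $K\to\infty$. \eop

\section{Poisson limits under regular variation}\label{sec.limits}

In DIK the processes are indexed by $\R^d$, the value at $t$ being the
number of points in the box between $0$ and $t$, and the Skorokhod topology
is extended orthant by orthant. This is only a change of notation. A
function $x$ on $\R^d$ that vanishes on the coordinate hyperplanes is glued
together from the $2^d$ functions $t\mapsto x_{\sigma t}$ on $T$. Extending
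each $\lambda_c$ to an odd function turns a time change of $T$ into one of
$\R^d$ that preserves every orthant. Gluing is therefore continuous, and it
preserves $\toD$. Independent Poisson processes on the open orthants glue
to a Poisson process on $\R^d$. Thus we only have to verify (\ref{means}).

Write $F$ for the distribution function of $Y$ and $P_F$ for its law. In
the regular variation conditions below the denominators are, as usual,
positive for all $h>0$.

\subsection{Univariate case}

The distribution $F$ is regularly varying at $u$ on the right with index
$\alpha>0$, and on the left with index $\beta>0$, if for all $t>0$
\begin{equation}\label{rv1}
\lim_{h\searrow0}\frac{P_F((u,u+ht])}{P_F((u,u+h])}=t^\alpha,\qquad
\lim_{h\searrow0}\frac{P_F((u-ht,u])}{P_F((u-h,u])}=t^\beta .
\end{equation}
Let $a_n,b_n$ satisfy $nP_F((u,u+a_n])\to1$ and $nP_F((u-b_n,u])\to1$.
Define $N^{(n)}_t(u)$ as the number of $Y_1,\ldots,Y_n$ in $(u,u+a_nt]$ if
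$t\ge0$, and in $[u+b_nt,u)$ if $t<0$.

\begin{thm}\label{univ}
Suppose that (\ref{rv1}) holds at distinct points $u_1,\ldots,u_m$, with
positive indices $\alpha_j,\beta_j$. Then $\langle
N^{(n)}(u_1),\ldots,N^{(n)}(u_m)\rangle\toD\langle
N(1),\ldots,N(m)\rangle$, where the $N(j)$ are independent Poisson
processes on $\R$, with intensity $\alpha_jt^{\alpha_j-1}$ for $t>0$ and
$\beta_j|t|^{\beta_j-1}$ for $t<0$. If only one of the conditions
(\ref{rv1}) is assumed at $u_j$, the same holds with the $j$th component
restricted to the corresponding half-line.
\end{thm}

\noindent{\bf Proof:} Fix one of the points and drop the index $j$. The
denominators in (\ref{rv1}) are positive and nondecreasing, so
$a_n,b_n\to0$. Hence $nP_F((u,u+a_nt])\to t^\alpha$ and
$nP_F((u-b_nt,u])\to t^\beta$ for $t>0$. The last limit is finite, so
there is no atom at $u$, and for $s>1$
$$
P_F((u-b_nt,u])\le P_F([u-b_nt,u))\le P_F((u-b_nst,u]).
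$$
Multiplying by $n$ and letting $n\to\infty$, then $s\downarrow1$, gives
$nP_F([u-b_nt,u))\to t^\beta$. Theorem \ref{corners} now applies to the
corners $(u_j,\pm1)$, or to those among them at which regular variation is
assumed. \eop

Taking the $u_j$ to be quantiles of $F$ gives Theorem 3.1, Corollary 3.2
and Theorem 3.3 of DIK.

\subsection{Multivariate case}

Now let $F$ be a continuous distribution function on $\R^d$. Hyperplanes
parallel to the coordinate hyperplanes are then $P_F$-null, so it does not
matter which faces of a box are included. Fix a reference vector
$e\in(0,\infty)^d$. Following DIK, $F$ is regularly varying at the corner
$(u,\sigma)$, with index $\alpha$ and rate $W$, if
\begin{equation}\label{rvd}
\lim_{h\searrow0}
\frac{\PP(\sigma(Y-u)\in(0,ht])}{\PP(\sigma(Y-u)\in(0,he])}=W(t)<\infty,
\qquad t\in T,
\end{equation}
where $W(st)=s^\alpha W(t)$ for $s>0$. The denominator is continuous in
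$h$ and tends to $0$ with $h$, so for large $n$ it equals $1/n$ at some
$h=a_n(u,\sigma)$. The scaled empirical point process at $u$ is
$$
N^{(n)}(u)=\sum_{\sigma}\sum_{i=1}^n
\delta_{a_n(u,\sigma)^{-1}(Y_i-u)}\,\I\{\sigma(Y_i-u)\in(0,\infty)^d\}.
$$
The following is Theorem 3.4 of DIK.

\begin{thm}\label{main}
Let $F$ be continuous and let $u_1,\ldots,u_m\in\R^d$ be distinct. Suppose
that (\ref{rvd}) holds at every corner $(u_j,\sigma)$, with rate
$W_{j,\sigma}(t)=\Lambda_{j,\sigma}([0,t])$ for a measure
$\Lambda_{j,\sigma}$ on $T$. Then
$$
\langle N^{(n)}(u_1),\ldots,N^{(n)}(u_m)\rangle\toD
\langle N(1),\ldots,N(m)\rangle,
$$
where the $N(j)$ are independent Poisson processes on $\R^d$, and the mean
measure of $N(j)$ on the orthant $\sigma T$ is the image of
$\Lambda_{j,\sigma}$ under $t\mapsto\sigma t$.
\end{thm}

\noindent{\bf Proof:} Each rate vanishes on the boundary of $T$, so each
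$\Lambda_{j,\sigma}$ is carried by $(0,\infty)^d$. The denominator in
(\ref{rvd}) is positive and nondecreasing, so $a_n(u_j,\sigma)\to0$. Along
$h=a_n(u_j,\sigma)$, condition (\ref{rvd}) is exactly (\ref{means}). Apply
Theorem \ref{corners} to the $m2^d$ corners and glue the orthants. \eop

\begin{remark}\rm
DIK describe the mean measures as given by the rates, which presupposes
that each rate is the distribution function of a measure. We have written
this out, and nothing is lost by doing so. Indeed, under (\ref{rvd}) the
count in the box between $0$ and $\sigma t$ is binomial with mean tending
to $W(t)$, so any Poisson limit must give that box mean $W(t)$. The
condition is not automatic. Let $Y=(\varepsilon_1U,\varepsilon_2U^2)$, with
$U$ uniform on $(0,1)$ and independent fair signs
$\varepsilon_1,\varepsilon_2$. At $u=0$, with $e=(1,1)$, every orthant has
rate $W(t)=t_1\I\{t_2>0\}$. This function is not right continuous, and no
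Poisson limit in the sense of $\toD$ exists.
\end{remark}

\section{Applications}\label{sec.applic}

Theorem \ref{corners} allows any scales satisfying (\ref{means}), so
unknown constants can be left in the mean measures. Both illustrations are
of the kind considered in Section 4 of DIK.

\subsection{Local density estimation}

Let $F$ be continuous on $\R$, with derivatives $f_j>0$ at distinct points
$u_1,\ldots,u_m$. With all scales equal to $1/n$, condition (\ref{means})
holds on both sides of $u_j$ with $\Lambda((0,t])=f_jt$. Fix $r\ge1$ and
let $L_{n,j}$ and $R_{n,j}$ be the distances from $u_j$ to the $r$th
observation on its left and on its right. The event $\{nR_{n,j}\le t\}$
says that the right-hand count at $t$ is at least $r$, and similarly on the
left. So the variables $nf_j(L_{n,j}+R_{n,j})$ converge jointly in
distribution to independent $\Gamma(2r,1)$ variables $\gamma_j$. For the
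nearest-neighbour estimators $\widehat f_j=(2r-1)/(n(L_{n,j}+R_{n,j}))$,
the ratios $\widehat f_j/f_j$ therefore converge jointly to
$(2r-1)/\gamma_j$.

\subsection{Multivariate extremes}

Let $Y$ have uniform marginals and copula
$\theta\min(v_1,v_2)+(1-\theta)v_1v_2$, where $0<\theta\le1$. For
$\theta=1$ this is the normal copula with correlation one. At the corner
$u=(1,1)$, $\sigma=(-1,-1)$ we have, for large $n$,
$$
n\PP\big(\sigma(Y-u)\in(0,t/n]\big)
=\theta\min(t_1,t_2)+(1-\theta)t_1t_2/n\ \to\ \theta\min(t_1,t_2).
$$
By Theorem \ref{corners}, the counting function of the points $n(u-Y_i)$
converges, in the sense of $\toD$, to a Poisson process carried by the
diagonal. Its mean measure is singular, so this case lies outside the
hypotheses of the martingale criterion of DIK.

\begin{thebibliography}{99}

\bibitem{B} Billingsley, P. (1999). {\it Convergence of Probability
Measures}, 2nd ed. Wiley, New York.

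\bibitem{DIK} Dabrowski, A., Ivanoff, G. and Kulik, R. (2006). Poisson
limits for empirical point processes. arXiv:math/0605400.

\bibitem{FV} Ferger, D. and Vogel, D. (2015). Weak convergence of the
empirical process and the rescaled empirical distribution function in the
Skorokhod product space. arXiv:1506.04324.

\bibitem{I} Ivanoff, B.G. (1980). The function space $D([0,\infty)^q,E)$.
{\it Canad. J. Statist.} 8, 179--191.

\bibitem{IM} Ivanoff, B.G. and Merzbach, E. (2000). {\it Set-Indexed
Martingales}. Chapman \& Hall/CRC, Boca Raton.

\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for
Stochastic Processes}, 2nd ed. Springer, Berlin.

\bibitem{J} Jagers, P. (1974). Aspects of random measures and point
processes. {\it Advances in Probability and Related Topics} 3, 179--239.
Dekker, New York.

\bibitem{R} Resnick, S.I. (1987). {\it Extreme Values, Regular Variation,
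and Point Processes}. Springer, New York.

\bibitem{S} Straf, M.L. (1972). Weak convergence of stochastic processes
with several parameters. {\it Proc. Sixth Berkeley Symp. Math. Statist.
Probab.} 2, 187--221.

\end{thebibliography}

\end{document}
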